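\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Bn}{\mathbb{B}^{(n)}}
\newcommand{\Ln}{\mathbb{L}^{(n)}}
\newcommand{\iso}{\mathsf{G}}
\newcommand{\as}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\dist}{\xrightarrow{\mathcal{D}}}

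\title{Necessary and Sufficient Conditions for Asymptotic Normality\\ of Payment Estimators in Aggregated Insurance Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bladt and Christiansen proved a functional central limit theorem for an estimator of state-specific cumulative sojourn payments, assuming moment conditions and exposure bounded away from zero. For arbitrary nondecreasing payment processes with a finite target, we show that the theorem holds if and only if its Gaussian limit exists and the target has mass $o(n^{-1/2})$ on the times with exposure probability at most $1/n$. We also characterize slower rates of convergence and all centered limit laws. In a disability model, the results yield an exact integral test, a logarithmic correction at its boundary, and a non-Gaussian limit beyond it.
\end{abstract}

\section{Introduction}\label{sec:intro}

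An insurer who pays disability or sickness benefits knows whether a policy is active or disabled and how much has been paid, but often not the detailed condition that determined the amount. Pricing then rests on the mean cumulative payment per policy in each of the coarse states. \citet{BC2026} estimate this function by dividing the payments of the portfolio by the number of exposed policies and accumulating over time. Their main result, Theorem~6.2, is a functional central limit theorem. It is stated for sojourn payments, under moment conditions on payments and transition counts, and on intervals where the probability of exposure stays away from zero.

In disability insurance, the last restriction excludes the beginning of the contract, since nobody is disabled at inception. Delayed entry thins the early data further, and death and censoring do the same at high ages. A premium, however, depends on the payment function over the whole term.

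Health insurance raises a second difficulty. Medical bills are lump sums of random size that fall due at random times, and their variance need not be finite. They cannot be written as sojourn payments in finitely many micro states.

This paper determines exactly when the central limit theorem holds. Let $w(t)$ be the probability that a policy is exposed at time $t$, and let $m_n$ be the mass that the target assigns to $\{w\le1/n\}$. For every nondecreasing payment process with a finite target, we prove that the estimator has a centered Gaussian limit at rate $\sqrt n$ if and only if $\sqrt n\,m_n\to0$ and the candidate limit exists as a tight process (Theorem~\ref{th:clt}). Nothing is assumed about transition counts, the shape of $w$, or the dependence over time. The criterion follows from a result for general rates: the estimator has a centered limit precisely when $m_n$ is negligible and its linearization has that limit (Theorem~\ref{th:general}).

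The estimator is of the same form as the Nelson--Aalen estimator and the mean function estimator of \citet{LawlessNadeau1995}. For non-Markov multistate models, such estimators are studied by \citet{Glidden2002}, \citet{Overgaard2019}, \citet{Niessl2023} and \citet{BladtFurrer2025}. \citet{Bakoyannis2021} handles empty states by restricting the time interval. Vanishing risk sets are best understood for a single lifetime. \citet{Gill1983} and \citet{Ying1989} treat the Kaplan--Meier process on the whole line, \citet{Stute1995} proves a central limit theorem under a variance condition and a separate bias condition, and \citet{ChenLo1997} characterize rates of uniform convergence. \citet{Woodroofe1985} shows for truncated data that thin risk sets can lead to non-normal limits. These papers use the martingale or product structure of one lifetime. We are not aware of a converse theorem for general payment and exposure processes.

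The main new ingredient is a second-moment bound for the lower tail of the estimation error, valid even when the payments have only a first moment (Proposition~\ref{prop:lower}). It allows us to recover the bias from convergence in distribution. We also use decoupling \citep{PenaGine1999} and generic chaining \citep{Talagrand2005}. The results have two limitations. Necessity is proved for payments of one sign, so premiums and benefits must be treated separately. Limits with nonzero mean are computed only for a class of Markov models.

Sections~\ref{sec:setup} and~\ref{sec:window} describe the payments and the observation scheme, and Section~\ref{sec:estimators} defines the estimator. Section~\ref{sec:consistency} gives a finite-sample linearization and strong consistency. The main theorems are in Section~\ref{sec:normality}, and Section~\ref{sec:example} applies them to disability insurance. Auxiliary inequalities are gathered in Appendix~\ref{app:tools}.

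\section{Payment processes and macro-level target}\label{sec:setup}

Let the macro state $X$ be a c\`adl\`ag process on $[0,T]$ with finite state space and $X(0-)=X(0)$. Let the cumulative payments $A$ be c\`adl\`ag and of finite variation, with $A(0-)=0$. The model of \citet{BC2026} is the special case
\begin{equation}\label{eq:sojourn}
\dd A(t)=\sum_{(j,e)}\1_{\{Z(t-)=(j,e)\}}\,\dd A_{(j,e)}(t),
\end{equation}
where $Z=(X,S)$ includes a finite micro state $S$ and the $A_{(j,e)}$ are deterministic. We do not impose \eqref{eq:sojourn}, so transition payments and claims of random size are allowed.

Fix a macro state $i$ and an interval $I\subset[0,T]$, which may be all of $[0,T]$. We suppress $i$ in the notation. Measures $x$ are restricted to $I$ and identified with their distribution functions:
\[
x(t):=x(I\cap[0,t]),\qquad \|x\|:=\sup_{0\le t\le T}|x(t)|.
\]
In particular, $x(T)=x(I)$. With the convention $0/0:=0$, the target is the projected payment function
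\[
B(\dd s):=\frac{\E[\1_{\{X(s-)=i\}}\,\dd A(s)]}{\Prob(X(s-)=i)}.
\]

\begin{assumption}[One sign and finite target]\label{ass:sign}
The process $A$ is nondecreasing, and $B(I)<\infty$.
\end{assumption}

Only payments made in state $i$ during $I$ play a role, so only these need to have one sign. Under \eqref{eq:sojourn}, the target is always finite, because it is dominated by the measure $\mu:=\sum_e|\dd A_{(i,e)}|$.

\section{Observation window and thin exposure}\label{sec:window}

A policy is observed between an entry time $L$ and a censoring time $R$.

\begin{assumption}[Independent window]\label{ass:window}
The pairs $(L,R)$ and $(X,A)$ are independent, and $\Prob(L<s\le R)>0$ for $s\in I$.
\end{assumption}

Assumptions~\ref{ass:sign} and~\ref{ass:window} are in force unless stated otherwise. The exposure indicator and its mean are
\[
Y(s):=\1_{\{L<s\le R\}}\1_{\{X(s-)=i\}},\qquad w(s):=\E[Y(s)].
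\]
The set $I\cap\{w=0\}$ has a countable subset from which all its other points can be approached from the left. By left-continuity, $\1_{\{X(s-)=i\}}$ almost surely vanishes on the whole set. Neither target nor estimator has mass there, and we remove this set from $I$.

By independence and Tonelli's theorem, as in \citet[Proposition~3.2]{BC2026},
\begin{equation}\label{eq:subst}
\E[Y(s)\,\dd A(s)]=w(s)\,B(\dd s).
\end{equation}
We measure how much of the target lies at times of thin exposure by
\[
m_n:=B(\{w\le1/n\}),\qquad
\rho_n:=\int\min\Big\{1,\frac1{nw}\Big\}\,\dd B,\qquad
b_n:=\int(1-w)^n\,\dd B.
\]
We have $\sum_{k\le n}\1_{\{w\le1/k\}}=\min\{n,\lfloor1/w\rfloor\}\ge\frac12\min\{n,1/w\}$, and $(1-1/n)^n\ge1/4$ for $n\ge2$. Therefore
\begin{equation}\label{eq:relations}
m_n\le\rho_n\le\frac2n\sum_{k=1}^nm_k,\qquad\text{and}\qquad m_n\le4b_n\quad(n\ge2).
\end{equation}

Call a positive sequence $(a_n)$ \emph{admissible} if $\sum_{k\le n}a_k\le c\,na_n$ for some $c$ and all $n$. Every regularly varying sequence of index greater than $-1$ is admissible, in particular $n^{-1/2}$.

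\begin{lemma}[Comparison of rates]\label{lem:cesaro}
Let $(a_n)$ be admissible.
\begin{enumerate}
\item If $m_n=O(a_n)$, then $\rho_n=O(a_n)$. If $m_n=o(a_n)$, then $\rho_n=o(a_n)$.
\item If $m_n\le\epsilon\rho_n+O(a_n)$ for every $\epsilon>0$, then $\rho_n=O(a_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Admissibility gives $a_n\ge a_1/(cn)$, so $\sum a_n=\infty$. Part (a) now follows from \eqref{eq:relations}. For (b), put $M_n:=\max_{k\le n}m_k/a_k$. By \eqref{eq:relations}, $\rho_k\le2cM_na_k$ for $k\le n$. Taking $\epsilon=1/(4c)$ gives $M_n\le M_n/2+O(1)$. Hence $M_n$ is bounded, and (a) applies.
\end{proof}

\section{Estimators}\label{sec:estimators}

Let $O^p=(X^p,A^p,L^p,R^p)$, $p\ge1$, be independent copies of $O=(X,A,L,R)$, and let $N(s):=\sum_{p\le n}Y^p(s)$. The estimator of \citet{BC2026} is
\[
\Bn(\dd s):=\frac{1}{N(s)}\sum_{p=1}^nY^p(s)\,\dd A^p(s).
\]
For $I=(\alpha_i,\beta_i]$, the process $\sqrt n(\Bn-B)$ is the one in their Theorem~6.2.

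By \eqref{eq:subst}, each of the nonnegative random measures
\[
\Psi(\dd s):=\frac{Y(s)}{w(s)}\,\dd A(s),\qquad \Theta(\dd s):=\frac{Y(s)}{w(s)}\,B(\dd s)
\]
has mean $B$. The influence process and the linearized error are
\[
\phi:=\Psi-\Theta,\qquad \Ln:=\frac1n\sum_{p=1}^n\phi^p.
\]
We abbreviate
\[
\Delta_n:=\Bn(T)-B(T),\qquad \ell_n:=\E|\Ln(T)|,\qquad \lambda_n:=\ell_n+\rho_n.
\]
These quantities are finite. The letter $C$ denotes a constant that may change from line to line and is universal unless stated otherwise. We write $\|\cdot\|_q$ for the norm of $L^q(\Prob)$, and $\varepsilon_p$ for independent symmetric signs that are independent of everything else.

\begin{lemma}[Mean formula]\label{lem:mean}
For every measurable $g\ge0$,
\[
\E\int g(s,N(s))\,\Bn(\dd s)=\int\E\big[g(s,N(s))\1_{\{N(s)>0\}}\big]\,B(\dd s).
\]
In particular, $\E[\Delta_n]=-b_n$.
\end{lemma}
\begin{proof}
The process $N':=N-Y^1$ is independent of $O^1$. By symmetry and \eqref{eq:subst}, the left-hand side equals
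\[
\int nw(s)\,\E\Big[\frac{g(s,1+N'(s))}{1+N'(s)}\Big]\,B(\dd s).
\]
It remains to use the binomial identity $nw\,\Prob(N'=k-1)/k=\Prob(N=k)$ for $k\ge1$.
\end{proof}

\section{Linearization and strong consistency}\label{sec:consistency}

Consistency requires no further assumptions.

\begin{theorem}[Strong uniform consistency]\label{th:cons}
We have $\|\Bn-B\|\as0$.
\end{theorem}

We first bound the distance between the estimation error and its linearization. The bound is also the starting point for the next section.

\begin{proposition}[Finite-sample linearization]\label{prop:lin}
For every $n\ge1$,
\[
\E\big\|\Bn-B-\Ln\big\|\le C\big(\rho_n+\sqrt{\rho_n\ell_n}\big).
\]
\end{proposition}
\begin{proof}
Split $I$ into $I':=I\cap\{w>1/n\}$ and $I'':=I\setminus I'$. By Lemma~\ref{lem:mean}, the expected total variation of $\Bn-B-\Ln$ on $I''$ is at most $4m_n\le4\rho_n$.

On $I'$, put
\[
\eta^p:=1-\frac{Y^p}{w},\qquad \eta:=\frac1n\sum_{p=1}^n\eta^p=1-\frac{N}{nw}.
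\]
Then $|\eta^p|\le1/w$, $\E[\eta^p]=0$ and $\E[(\eta^p)^2]\le1/w$. The definitions give $\dd\Ln=(1-\eta)\,\dd(\Bn-B)$. Multiplying by $1+\eta$, we obtain
\begin{equation}\label{eq:expansion}
\dd(\Bn-B-\Ln)=\frac1{n^2}\sum_{p,q=1}^n\eta^q\,\dd\phi^p+\eta^2\,\dd(\Bn-B).
\end{equation}
Since $\E[\eta^2]\le1/(nw)$, Lemma~\ref{lem:mean} bounds the expected total variation of the last term on $I'$ by $2\rho_n$. The terms with $p=q$ contribute at most $2n^{-1}\int_{I'}w^{-1}\dd B\le2\rho_n$.

For the terms with $p\ne q$, apply Theorem~\ref{th:decoupling} on finite sets of times and pass to the limit. At the cost of a constant factor, we may replace the $\eta^q$ by their values $\tilde\eta^q$ in an independent sample. Put $\tilde\eta_p:=n^{-1}\sum_{q\ne p}\tilde\eta^q$ and $V:=\Psi+\Theta$. Given the second sample, the signed measures $\1_{I'}\tilde\eta_p\,\dd\phi^p$ are independent and centered. By symmetrization, Lemma~\ref{lem:maximal}(a), and two applications of the Cauchy--Schwarz inequality, the expected norm of the off-diagonal part is at most
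\begin{align*}
\frac Cn\,\E\Big[\Big(\sum_p\Big(\int_{I'}|\tilde\eta_p|\,\dd V^p\Big)^2\Big)^{1/2}\Big]
\le\frac Cn\Big(\E\max_pV^p(I')\Big)^{1/2}\Big(\sum_p\E\int_{I'}\tilde\eta_p^2\,\dd V^p\Big)^{1/2}.
\end{align*}
The last sum is at most $2n\rho_n$. To bound the maximum, note that
\begin{equation}\label{eq:onesign}
\Theta(I')\le n\rho_n,\qquad \Psi(I')\le\phi(T)+\Theta(I)\le\phi(T)+\Theta(I'')+n\rho_n.
\end{equation}
Since $\E[\Theta(I'')]=m_n$, Lemma~\ref{lem:sums}(a) gives $\E\max_pV^p(I')\le n(2\ell_n+3\rho_n)$. Adding the bounds proves the proposition.
\end{proof}

The passage to almost sure convergence uses the reverse supermartingale method of \citet{StuteWang1993}.

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Let $D$ be $[0,t]$ or $[0,t)$. Dominated convergence gives $\rho_n\to0$. Hence Proposition~\ref{prop:lin} and the law of large numbers show that $\Bn(D)\to B(D)$ in probability.

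Let $\mathcal F_n$ be generated by the symmetric functions of $O^1,\dots,O^n$ together with $O^{n+1},O^{n+2},\dots$. Consider the average of the $n$ leave-one-out estimators. At a time with $N=k\ge2$, it gives an exposed policy the weight $n^{-1}\{1+(n-k)/k\}=1/k$. At a time with $N=1$, the weight is $(n-1)/n$. Therefore
\[
\E[\mathbb B^{(n-1)}(D)\mid\mathcal F_n]\le\Bn(D).
\]
Thus $\Bn(D)$ is an $L^1$-bounded reverse supermartingale, and it converges almost surely. For nondecreasing functions, convergence of values and left limits yields uniform convergence by the Glivenko--Cantelli argument.
\end{proof}

\section{Asymptotic normality and other limit laws}\label{sec:normality}

Weak convergence in $\ell^\infty$ is understood as in \citet{VW1996}. A centered process is \emph{pregaussian} if it has finite variances and its covariance function is that of a tight centered Gaussian element of $\ell^\infty([0,T])$.

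\begin{theorem}[Criterion for asymptotic normality]\label{th:clt}
The process $\sqrt n(\Bn-B)$ converges weakly in $\ell^\infty([0,T])$ to a tight centered Gaussian process if and only if
\begin{equation}\label{eq:criterion}
\sqrt n\,B(\{w\le1/n\})\to0\qquad\text{and}\qquad\phi\text{ is pregaussian}.
\end{equation}
The limit then has covariance $\E[\phi(s)\phi(t)]$.

The variable $\sqrt n\,\Delta_n$ converges to a centered, possibly degenerate, normal law if and only if $\sqrt n\,B(\{w\le1/n\})\to0$ and $\E[\phi(T)^2]<\infty$.
\end{theorem}

Statements about $\Delta_n$ apply to any other time $t$ after replacing $I$ by $I\cap[0,t]$. Theorem~\ref{th:clt} rests on the following result for general rates and limits.

\begin{theorem}[Rates and centered limits]\label{th:general}
Let $(a_n)$ be admissible, and let $J\subset[0,T]$ contain $T$.
\begin{enumerate}
\item We have $\sup_J|\Bn-B|=O_\Prob(a_n)$ if and only if $m_n=O(a_n)$ and $\sup_J|\Ln|=O_\Prob(a_n)$.
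\item Let $\zeta$ be a tight element of $\ell^\infty(J)$ with $\E[\zeta(T)]=0$. Then, in $\ell^\infty(J)$,
\[
\frac{\Bn-B}{a_n}\dist\zeta\qquad\text{if and only if}\qquad m_n=o(a_n)\ \text{ and }\ \frac{\Ln}{a_n}\dist\zeta.
\]
In this case, $\E\|\Bn-B-\Ln\|=o(a_n)$.
\end{enumerate}
\end{theorem}

At a fixed time, the restriction on the normalization can be removed.

\begin{corollary}[All centered limit laws]\label{cor:stable}
Suppose that $\Prob(\phi(T)\ne0)>0$. There exist $a_n>0$ such that $\Delta_n/a_n$ has a nondegenerate limit law with mean zero if and only if $m_n=o(\ell_n)$ and $\phi(T)$ is in the domain of attraction of a stable law of index in $(1,2]$. The limit is then that stable law, centered and rescaled.

In particular, $\Delta_n/a_n\dist\mathcal N(0,1)$ for some $(a_n)$ if and only if $m_n=o(\ell_n)$ and $y\mapsto\E[\phi(T)^2\1_{\{|\phi(T)|\le y\}}]$ varies slowly at infinity.
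\end{corollary}

The next corollary gives conditions that are easy to check and allows payments of both signs.

\begin{corollary}[Explicit conditions]\label{cor:explicit}
Without Assumption~\ref{ass:sign}, the functional central limit theorem of Theorem~\ref{th:clt} holds in each of the following cases.
\begin{enumerate}
\item We have $\inf_Iw>0$ and $\E\big[(\int_IY\,|\dd A|)^2\big]<\infty$.
\item The payments are of the form \eqref{eq:sojourn}, and
\[
\int_I\int_I\frac{\mu(\dd s)\,\mu(\dd t)}{\max\{w(s),w(t)\}}<\infty.
\]
\end{enumerate}
Under Assumption~\ref{ass:sign} and $\inf_Iw>0$, the moment condition in \textup{(a)} is also necessary.
\end{corollary}

Each of (a) and (b) contains Theorem~6.2 of \citet{BC2026}. The proofs need two more propositions. The first drives the necessity statements.

\begin{proposition}[Lower tail of the error]\label{prop:lower}
For every $n\ge1$, the negative part of $\Delta_n$ satisfies $\|\Delta_n^-\|_2\le34\lambda_n$.
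\end{proposition}

The second shows that existence of the Gaussian limit is enough for the linear term. It is a counterpart, for paths of finite variation, of the theorem of \citet{PisierZinn1978} in $L^p$. See also \citet{AGOZ1988}, who assume a local bracketing condition instead.

\begin{proposition}[Weak convergence of linear terms]\label{prop:bv}
Let $\chi$ be a random signed measure on $[0,T]$ whose total variation $U$ satisfies $y^2\Prob(U>y)\to0$ as $y\to\infty$. If the process $\chi(t)=\chi([0,t])$ is centered and pregaussian, then $n^{-1/2}\sum_{p\le n}\chi^p$ converges weakly in $\ell^\infty([0,T])$ to the corresponding Gaussian process.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We keep the notation $I',I'',\eta^p,\eta$ from the proof of Proposition~\ref{prop:lin}, and we may assume $B(I)>0$. Reducing the payments can only reduce the estimator. We therefore put $\tau:=n(\rho_n+4\ell_n)\le4n\lambda_n$ and define
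\[
\psi:=\min\{1,\tau/\Psi(I')\}\,\Psi|_{I'},\qquad \bar\psi:=\E[\psi]\le B|_{I'}.
\]
The mass of $\psi$ is at most $\tau$. By \eqref{eq:onesign} and Lemma~\ref{lem:sums}(a),
\begin{equation}\label{eq:lost}
(B-\bar\psi)(I)=m_n+\E(\Psi(I')-\tau)^+\le2m_n+\E(|\phi(T)|-4n\ell_n)^+\le5\lambda_n.
\end{equation}
Since $1/x\ge2-x$ for $x>0$, we have $nw/N\ge1+\eta$ wherever $N>0$. Hence
\[
\Bn(T)=\frac1n\sum_p\int\frac{nw}N\,\dd\Psi^p\ge\frac1n\sum_p\int\frac{nw}N\,\dd\psi^p\ge\frac1n\sum_p\int(1+\eta)\,\dd\psi^p.
\]
Expanding the right-hand side and using \eqref{eq:lost}, we get
\begin{equation}\label{eq:minorant}
\Delta_n\ge-5\lambda_n+\frac1n\sum_p\xi^p+\frac1{n^2}\sum_{p,q}h_{pq},
\end{equation}
where
\[
\xi:=\psi(I)-\int\frac Yw\,\dd\bar\psi,\qquad h_{pq}:=\int\eta^q\,\dd(\psi^p-\bar\psi).
\]

The variable $\xi$ is centered, and $|\xi|\le\tau$ because both of its terms lie in $[0,\tau]$. By \eqref{eq:lost}, $\E|\xi-\phi(T)|\le10\lambda_n$, so $\E|\sum_p\xi^p|\le11n\lambda_n$. Lemma~\ref{lem:sums}(b) gives
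\[
\Big\|\frac1n\sum_p\xi^p\Big\|_2\le22\lambda_n.
\]

For $p\ne q$, the variable $h_{pq}$ has conditional mean zero given either $O^p$ or $O^q$. Terms belonging to different unordered pairs are therefore orthogonal. Moreover,
\[
\E[h_{pq}^2]\le\E\Big[\Big(\int\eta^q\,\dd\psi^p\Big)^2\Big]\le\tau\,\E\int(\eta^q)^2\,\dd\psi^p\le\tau\int_{I'}\frac{\dd B}w\le\tau n\rho_n.
\]
Thus $\|n^{-2}\sum_{p\ne q}h_{pq}\|_2\le(2\tau\rho_n/n)^{1/2}\le3\lambda_n$.

Finally, $|h_{pp}|\le\int w^{-1}\dd\psi^p+n\rho_n$. The integrals are independent, bounded by $n\tau$, and have means at most $n\rho_n$. Consequently,
\[
\Big\|\frac1{n^2}\sum_ph_{pp}\Big\|_2\le(\rho_n^2+\tau\rho_n/n)^{1/2}+\rho_n\le4\lambda_n.
\]
Inserting the three bounds into \eqref{eq:minorant} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
Constants in this proof may depend on $\sup_yy^2\Prob(U>y)$. Let $\zeta$ be the Gaussian process, and put
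\[
d(s,t):=\|\chi(s)-\chi(t)\|_2,\qquad [x]_\delta:=\sup_{d(s,t)<\delta}|x(s)-x(t)|.
\]
Since $\zeta$ is tight, $([0,T],d)$ is totally bounded and $\E[\zeta]_\delta\to0$ as $\delta\downarrow0$ \citep[Example~1.5.10]{VW1996}. Total boundedness and right-continuity of the paths make $t\mapsto\chi(t)$ right-continuous in $L^2$. All suprema may therefore be taken over rational times and $T$. The finite-dimensional distributions converge. By symmetrization and the asymptotic equicontinuity criterion, it suffices to show that
\begin{equation}\label{eq:equicont}
\limsup_{n\to\infty}\E\Big[\frac1{\sqrt n}\sum_p\varepsilon_p\chi^p\Big]_\delta\le C\,\E[\zeta]_\delta.
\end{equation}

Fix $k_0\ge1$, and classify the observations by the events
\[
E_k:=\{2^{-k-1}\sqrt n<U\le2^{-k}\sqrt n\},\quad k\ge k_0,\qquad E:=\{U\le2^{-k_0}\sqrt n\}.
\]
The measure $F_k:=\E[\1_{E_k}U|\chi|]$ has mass at most $C$. Its quantiles give a grid of at most $4^k+1$ points, including $0$ and $T$, such that each open cell between neighboring points has $F_k$-mass at most $C4^{-k}$. Let $\pi_k(t)$ be the largest grid point not exceeding $t$. Then
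\[
\chi(t)=\chi(t)\1_{E^c}+\sum_{k\ge k_0}g_k(t)+f(t),
\]
where
\[
g_k(t):=\big(\chi(t)-\chi(\pi_k(t))\big)\1_{E_k},\qquad f(t):=\sum_{k\ge k_0}\chi(\pi_k(t))\1_{E_k}.
\]
The first term contributes at most $\sqrt n\,\E[U\1_{E^c}]$ to \eqref{eq:equicont}. This tends to zero by the tail assumption.

Let $u$ be the variation of $\chi\1_{E_k}$ on one open cell of the $k$th grid. Then $\E[u^2]\le C4^{-k}$ and $u^2\le4^{-k}n$. By Lemma~\ref{lem:maximal}(a), the supremum of $|n^{-1/2}\sum_p\varepsilon_pg_k^p|$ over this cell has fourth moment at most
\[
C\big\{(\E[u^2])^2+n^{-1}\E[u^4]\big\}\le C16^{-k}.
\]
Lemma~\ref{lem:maximal}(b) gives the same bound for $\iso(g_k)$, where $\iso$ is the isonormal process on $L^2(\Prob)$. Summing over the cells and taking fourth roots,
\begin{equation}\label{eq:residual}
\E\sup_t\Big|\frac1{\sqrt n}\sum_p\varepsilon_pg_k^p(t)\Big|+\E\sup_t|\iso(g_k(t))|\le C2^{-k/2}.
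\end{equation}

It remains to treat the class $\mathcal H:=\{f(s)-f(t):d(s,t)<\delta\}$. Multiplication by $\1_E$ is a contraction of $L^2$. The Sudakov--Fernique inequality and \eqref{eq:residual} therefore give
\[
\E\sup_{h\in\mathcal H}\iso(h)\le\E[\zeta]_\delta+C2^{-k_0/2}.
\]
For $j>k_0$, the vector $(\pi_k(t))_{k_0\le k<j}$ takes at most $4^j$ values. If $t$ and $t'$ give the same value, then $|f(t)-f(t')|\le2^{-j}\sqrt n$ everywhere. Hence $\mathcal H$ is covered by $16^j$ uniform balls of radius $2^{1-j}\sqrt n$, and by a single ball of radius $2^{1-k_0}\sqrt n$. Its entropy integral in Theorem~\ref{th:chaining} is thus at most $Ck_02^{-k_0}\sqrt n$.

By that theorem and \eqref{eq:residual}, the left-hand side of \eqref{eq:equicont} is at most $C\,\E[\zeta]_\delta+C2^{-k_0/2}$. Let $k_0\to\infty$.
\end{proof}

The lower tail bound turns information about distributions into information about means.

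\begin{lemma}[From distributions to means]\label{lem:moments}
Let $(a_n)$ be any positive sequence.
\begin{enumerate}
\item If $\Delta_n=O_\Prob(a_n)$, then $b_n\le\E|\Delta_n|\le\epsilon\rho_n+O(a_n)$ for every $\epsilon>0$.
\item If $\Delta_n=O_\Prob(a_n)$ or $\Ln(T)=O_\Prob(a_n)$, then $\ell_n=O(a_n+\rho_n)$.
\item If $\Delta_n/a_n$ converges in distribution to a variable with mean zero, then $b_n=o(a_n+\lambda_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Proposition~\ref{prop:lin} gives
\begin{equation}\label{eq:compare}
\E|\Delta_n-\Ln(T)|\le C\rho_n+\ell_n/8,\qquad\text{and hence}\qquad\lambda_n\le C(\E|\Delta_n|+\rho_n).
\end{equation}

(a) Since $\E[\Delta_n]=-b_n\le0$, Proposition~\ref{prop:lower} yields, for every $K>0$,
\[
b_n\le\E|\Delta_n|\le2\E[\Delta_n^-]\le2Ka_n+68\lambda_n\Prob(|\Delta_n|>Ka_n)^{1/2}.
\]
Let $\epsilon<1$. By \eqref{eq:compare}, we can choose $K$ so that the last term is at most $\frac\epsilon2(\E|\Delta_n|+\rho_n)$ for all $n$. Then $\E|\Delta_n|\le4Ka_n+\epsilon\rho_n$.

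(b) The first case follows from (a) and \eqref{eq:compare}. In the second case,
\[
\ell_n/2=\E[\Ln(T)^-]\le Ka_n+\E|\Delta_n-\Ln(T)|+34\lambda_n\Prob(|\Ln(T)|>Ka_n)^{1/2}.
\]
For large $K$, the right-hand side is at most $Ka_n+C\rho_n+\ell_n/4$ for all $n$.

(c) Let $c_K(x):=\max\{-K,\min\{x,K\}\}$. Take expectations in
\[
\Delta_n\ge a_nc_K(\Delta_n/a_n)-\Delta_n^-\1_{\{\Delta_n<-Ka_n\}}
\]
to obtain
\[
\frac{b_n}{a_n+\lambda_n}\le\big|\E[c_K(\Delta_n/a_n)]\big|+34\,\Prob(|\Delta_n|>Ka_n)^{1/2}.
\]
Let first $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
(a) If $\sup_J|\Bn-B|=O_\Prob(a_n)$, then Lemma~\ref{lem:moments}(a) and \eqref{eq:relations} verify the hypothesis of Lemma~\ref{lem:cesaro}(b). Hence $m_n\le\rho_n=O(a_n)$. If instead $m_n=O(a_n)$ and $\sup_J|\Ln|=O_\Prob(a_n)$, then $\rho_n=O(a_n)$ by Lemma~\ref{lem:cesaro}(a). In both cases Lemma~\ref{lem:moments}(b) gives $\lambda_n=O(a_n)$. By Proposition~\ref{prop:lin}, $\|\Bn-B-\Ln\|=O_\Prob(a_n)$, which proves both implications.

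(b) By the proof of (a), either side of the equivalence implies $\lambda_n=O(a_n)$. Either side also implies $m_n=o(a_n)$: for the left-hand side, use Lemma~\ref{lem:moments}(c) and \eqref{eq:relations}. Lemma~\ref{lem:cesaro}(a) gives $\rho_n=o(a_n)$, and Proposition~\ref{prop:lin} gives $\E\|\Bn-B-\Ln\|=o(a_n)$. Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
We apply Theorem~\ref{th:general}(b) with $a_n=n^{-1/2}$. Recall that sums of iid real variables, divided by $\sqrt n$, can be tight only if the variance is finite \citep[Section~10.1]{LT1991}. With $J=\{T\}$, this proves the statement about $\Delta_n$. With $J=[0,T]$, it proves the necessity of \eqref{eq:criterion} and identifies the covariance.

Conversely, assume \eqref{eq:criterion}. By Lemma~\ref{lem:cesaro}(a), $n\rho_n\le\sqrt n$ for large $n$. Then \eqref{eq:onesign} and Markov's inequality give
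\[
\Prob(\Theta(I)>2\sqrt n)\le\Prob(\Theta(I'')>\sqrt n)\le m_n/\sqrt n=o(1/n).
\]
The total variation of $\phi$ is at most $\Psi(I)+\Theta(I)=\phi(T)+2\Theta(I)$, and $\phi(T)$ is square integrable. Hence Proposition~\ref{prop:bv} applies to $\phi$. Thus $\sqrt n\,\Ln$ converges, and so does $\sqrt n(\Bn-B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
We first show that $(\ell_n)$ is admissible. For $k\le n$, let $\Sigma_1,\dots,\Sigma_{\lfloor n/k\rfloor}$ be sums of $\phi^p(T)$ over disjoint blocks of length $k$. Jensen's inequality, symmetrization and Khinchine's inequality give
\[
Cn\ell_n\ge\E\Big[\Big(\sum_j\Sigma_j^2\Big)^{1/2}\Big]\ge\lfloor n/k\rfloor^{1/2}k\ell_k.
\]
Thus $\ell_n>0$ and $\ell_k\le C(n/k)^{1/2}\ell_n$, which implies admissibility.

Suppose that $\Delta_n/a_n$ has a nondegenerate centered limit. Then $a_n=O(\E|\Delta_n|)=O(\lambda_n)$, so Lemma~\ref{lem:moments}(c) gives $m_n=o(\ell_n+\rho_n)$. Lemma~\ref{lem:cesaro}(b), applied to $(\ell_n)$, gives $\rho_n=O(\ell_n)$. Hence $m_n=o(\ell_n)$.

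For both implications we may now assume $m_n=o(\ell_n)$, and therefore $\rho_n=o(\ell_n)$. If either $\Delta_n/a_n$ or $\Ln(T)/a_n$ converges in distribution, then $\ell_n=O(a_n)$ by Lemma~\ref{lem:moments}(b). By Proposition~\ref{prop:lin}, the two sequences differ by $o_\Prob(1)$. The corollary is thereby reduced to the classical description of domains of attraction for the centered iid mean $\Ln(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
First let $A$ be nondecreasing. In both cases $B(I)<\infty$. In case (a), $m_n=0$ for large $n$ and $\Theta(I)$ is bounded. The moment condition is then equivalent to $\Psi(I)\in L^2$, and also to $\phi(T)\in L^2$. Lemma~\ref{lem:maximal}(b) and Theorem~\ref{th:clt} give sufficiency and necessity.

In case (b), both $\Psi(I)$ and $\Theta(I)$ are at most $\int Yw^{-1}\dd\mu$. Since $\E[Y(s)Y(t)]\le\min\{w(s),w(t)\}$, the second moment of this variable is bounded by the double integral. So $\phi$ is pregaussian by Lemma~\ref{lem:maximal}(b). Moreover,
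\[
\sum_{n\ge1}m_n^2=\iint\Big\lfloor\frac1{\max\{w(s),w(t)\}}\Big\rfloor B(\dd s)B(\dd t)<\infty.
\]
As $m_n$ is nonincreasing, $nm_n^2\to0$. Thus \eqref{eq:criterion} holds.

For signed $A$, apply this to the two parts of the Jordan decomposition. The objects $\Bn$, $B$ and $\Ln$ are linear in $A$. Hence $\sqrt n\,\Ln$ is asymptotically tight and differs from $\sqrt n(\Bn-B)$ by $o_\Prob(1)$. The multivariate central limit theorem identifies the limit.
\end{proof}

\begin{remark}[Confidence bands]
Condition \eqref{eq:criterion} also suffices for inference. Let $\mathbb B^*$ be the estimator computed from the policies with $\varepsilon_p=1$. Given the signs, these form an iid sample whose size is $n/2+o_\Prob(n)$. Applying Theorem~\ref{th:general}(b) to both samples,
\[
\sqrt n(\mathbb B^*-\Bn)=\frac1{\sqrt n}\sum_{p=1}^n\varepsilon_p\phi^p+o_\Prob(1)
\]
uniformly on $[0,T]$. By the conditional multiplier theorem \citep[Theorem~2.9.6]{VW1996}, the conditional law of this process converges in probability to that of the Gaussian limit $\zeta$. Let $\hat c$ be the conditional $(1-\gamma)$-quantile of $\|\mathbb B^*-\Bn\|$. If $\|\zeta\|$ has a continuous distribution function, then the band $\Bn\pm\hat c$ has asymptotic coverage $1-\gamma$.
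\end{remark}

\section{Example: disability insurance}\label{sec:example}

We now estimate the benefits of a state that is empty at inception, so $I=(0,T]$. Let $Z$ be a Markov jump process with bounded transition rates, independent of $(L,R)$. In \eqref{eq:sojourn}, take $\dd A_{(i,e)}(t)=r_e\,\dd t$ with $r_e>0$, and write $H(t)$ for the payment rate in state $Z(t-)$. Suppose that $R\ge t_0$ for a constant $t_0>0$, and that $w$ is bounded away from zero on $[\epsilon,T]$ for each $\epsilon>0$. Suppose also that the law of $H(t)$ given $X(t-)=i$ converges, as $t\downarrow0$, to a law $\nu$ with mean $\bar r$ and variance $\sigma^2>0$. Constants in this section may depend on the model.

\begin{proposition}[Three regimes]\label{prop:example}
In this model, the following statements hold.
\begin{enumerate}
\item The functional central limit theorem of Theorem~\ref{th:clt} holds on $[0,T]$ if and only if $\int_0^Tt\,w(t)^{-1}\dd t<\infty$.
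\item If $w(t)\sim ct^2$ as $t\downarrow0$, with $c>0$, then $(n/\log n)^{1/2}\Delta_n\dist\mathcal N(0,\sigma^2/c)$.
\item If $w(t)\sim ct^\kappa$ with $c>0$ and $\kappa>2$, then
\[
(cn)^{1/\kappa}\Delta_n\dist\int_0^\infty\big(\bar H_{\Pi(u^\kappa)}-\bar r\big)\,\dd u.
\]
Here $\Pi$ is a unit-rate Poisson process, $\bar H_k$ is the mean of the first $k$ terms of an independent iid sequence with law $\nu$, and $\bar H_0:=0$. The limit has mean $-\bar r\,\Gamma(1+1/\kappa)$ and is not normal.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $h(t):=\E[H(t)\mid Y(t)=1]$, so that $B(\dd t)=h(t)\,\dd t$. If $w$ is bounded away from zero on a Borel set $D$, then
\begin{equation}\label{eq:variance}
\E[\phi(D)^2]=2\int_D\int_{D\cap(0,t)}\frac{k(s,t)}{w(t)}\,\dd s\,\dd t,
\end{equation}
where
\[
k(s,t):=\E\big[(H(s)-h(s))\,Y(t)\,(H(t)-h(t))\mid Y(s)=1\big].
\]
The function $k$ is bounded. For $s<t\le t_0$, a policy exposed at $s$ remains exposed in the same micro state until $t$ with probability $1-O(t)$. Hence $k(s,t)\to\sigma^2$ as $t\downarrow0$, uniformly in $s<t$.

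(a) Sufficiency follows from Corollary~\ref{cor:explicit}(b). Conversely, \eqref{eq:criterion} gives $\lambda_n=O(n^{-1/2})$. With $I'=\{w>1/n\}$, we have $|\phi(I')|\le Cn\rho_n$ and $\E|\sum_p\phi^p(I')|\le n\ell_n+2nm_n$. By Lemma~\ref{lem:sums}(b), $\E[\phi(I')^2]$ is bounded in $n$. Choose $\epsilon$ such that $k(s,t)\ge\sigma^2/2$ for $s<t\le\epsilon$. Times $t>\epsilon$ make a bounded contribution to \eqref{eq:variance}. Monotone convergence now gives $\int_0^\epsilon t\,w(t)^{-1}\dd t<\infty$.

(b) Take $a_n:=(\log(n+1)/n)^{1/2}$. Then $m_n=O(n^{-1/2})=o(a_n)$. Restricting $\Ln$ to $D_n:=(n^{-1/2},T]$ changes its total mass by $O(n^{-1/2})$ in $L^1$. We have $|\phi(D_n)|\le C\sqrt n=o(na_n)$, and \eqref{eq:variance} gives
\[
\E[\phi(D_n)^2]\sim\frac{2\sigma^2}c\int_{n^{-1/2}}^T\frac{t-n^{-1/2}}{t^2}\,\dd t\sim\frac{\sigma^2}c\log n.
\]
The claim follows from Lindeberg's theorem and Theorem~\ref{th:general}(b).

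(c) Take $a_n:=(cn)^{-1/\kappa}$. Let $\hat h(t)$ be the average payment rate of the exposed policies, or zero if there are none. Then
\[
\frac{\Delta_n}{a_n}=\int_0^{T/a_n}Q_n(u)\,\dd u,\qquad Q_n(u):=\hat h(a_nu)-h(a_nu).
\]
Conditioning on $N(t)$ gives $\E|\hat h(t)-h(t)|\le C\,\E[(1+N(t))^{-1/2}]\le C(nw(t))^{-1/2}$. Hence $\E|Q_n(u)|\le Cu^{-\kappa/2}$. For the limiting integrand $Q(u):=\bar H_{\Pi(u^\kappa)}-\bar r$, Hoeffding's inequality and $\Prob(\Pi(y)<y/2)\le e^{-y/8}$ give
\begin{equation}\label{eq:Q}
\|Q(u)\|_q\le C\min\{1,(q/u^\kappa)^{1/2}\},\qquad q\ge1.
\end{equation}
Since $\kappa>2$, it suffices to prove convergence of the integrals over bounded intervals. The integrands are uniformly bounded. By Fubini's theorem and the method of moments, convergence of their finite-dimensional distributions is enough.

Fix $0=u_0<u_1<\dots<u_l$. The probability that a given policy is exposed at some $a_nu_j$, $j\ge1$, and then jumps by time $a_nu_l$ is $O(a_n/n)$. With probability tending to one, no policy does so. It also follows that a policy is exposed with rate $r$ at $a_nu_j$, but at none of $a_nu_1,\dots,a_nu_{j-1}$, with probability
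\[
n^{-1}\big\{(u_j^\kappa-u_{j-1}^\kappa)\,\nu(\{r\})+o(1)\big\}.
\]
The corresponding multinomial counts converge to independent Poisson variables. This proves the finite-dimensional convergence of $Q_n$ to $Q$.

Given $\Pi$, the limit has conditional mean $-\bar r\,\tau_1^{1/\kappa}$, where $\tau_1$ is the first jump time of $\Pi$. This gives the stated mean and shows that the limit is not constant. By \eqref{eq:Q}, its $L^q$ norm is $O(q^{1/\kappa})=o(\sqrt q)$, so it is not normal.
\end{proof}

In the disability model of \citet[Section~7]{BC2026}, every policy is active and under observation at age $50$. Exposure in the disabled state grows linearly from zero, so the central limit theorem holds on the entire term $[50,70]$. If instead the entry times have a continuous density that is positive at age $50$, then exposure grows quadratically and the rate drops to $(n/\log n)^{1/2}$. If, in addition, the benefit state can be reached only after two transitions, then $\kappa=3$. The error is then of order $n^{-1/3}$, and the estimator understates the benefits by an expected amount of the same order.

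\appendix

\section{Empirical process tools}\label{app:tools}

The results below are known or are routine consequences of known results. By symmetrization we mean the inequalities
\[
\tfrac12\,\E\Big\|\sum_p\varepsilon_p\xi_p\Big\|\le\E\Big\|\sum_p\xi_p\Big\|\le2\,\E\Big\|\sum_p\varepsilon_p\xi_p\Big\|
\]
for independent centered processes $\xi_p$ \citep[Lemma~2.3.6]{VW1996}. The isonormal process $\iso$ is the centered Gaussian process on $L^2(\Prob)$ with $\E[\iso(f)\iso(g)]=\E[fg]$.

\begin{lemma}[Maximal inequality for paths of finite variation]\label{lem:maximal}
\leavevmode
\begin{enumerate}
\item For deterministic signed measures $x_p$ on $[0,T]$ with total variations $u_p$, we have $\E\|\sum_p\varepsilon_px_p\|^4\le C(\sum_pu_p^2)^2$.
\item If a random signed measure $\chi$ has total variation $U\in L^2$, then $t\mapsto\iso(\chi(t))$ has a tight version in $\ell^\infty([0,T])$, and $\E\sup_t|\iso(\chi(t))|^4\le C(\E[U^2])^2$.
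\end{enumerate}
\end{lemma}
\begin{proof}
Put $F:=\sum_pu_p|x_p|$ in (a) and $F:=\E[U|\chi|]$ in (b), and let $F_0$ be the mass of $F$. The increment of the process over $(s,t]$ is sub-Gaussian with variance factor $F((s,t])$, and its value at zero is sub-Gaussian with variance factor $F_0$. For each integer $M\ge1$, the quantiles of $F$ give a grid of at most $M+1$ points whose open cells have mass at most $F_0/M$. The covering number at radius $(F_0/M)^{1/2}$ is therefore at most $M+1$. Dudley's entropy bound \citep[Section~2.2]{VW1996} gives both statements.
\end{proof}

The next lemma consists of inequalities of Hoffmann-J{\o}rgensen type; see \citet[Chapter~6]{LT1991}.

\begin{lemma}[Moments of sums]\label{lem:sums}
Let $\xi_1,\dots,\xi_n$ be iid centered real variables with sum $\Sigma$, and put $a:=\E|\Sigma|$.
\begin{enumerate}
\item We have $\E\max_p|\xi_p|\le2a$ and $n\,\E(|\xi_1|-4a)^+\le4a$.
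\item If $|\xi_1|\le\tau$, then $\|\Sigma\|_2\le\max\{\tau,2a\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Jensen's inequality and symmetrization give $\E\max_p|\xi_p|\le\E|\sum_p\varepsilon_p\xi_p|\le2a$. For $y>4a$, put $z:=n\Prob(|\xi_1|>y)$. Then
\[
\frac z{1+z}\le1-e^{-z}\le\Prob\big(\max_p|\xi_p|>y\big)\le\frac12.
\]
Hence $z\le2\Prob(\max_p|\xi_p|>y)$. Integrate over $y>4a$.

(b) Put $v:=\E[\Sigma^2]$. If $v>\tau^2$, then $\E[\Sigma^4]\le3v^2+\tau^2v\le4v^2$. H\"older's inequality gives $v^3\le a^2\E[\Sigma^4]$, so $v\le4a^2$.
\end{proof}

The following is a special case of \citet[Theorem~3.1.1]{PenaGine1999}.

\begin{theorem}[Decoupling]\label{th:decoupling}
Let $(O^p)$ be iid, let $(\tilde O^p)$ be an independent copy, and let $h$ be an integrable kernel, not necessarily symmetric, with values in a separable Banach space. Then
\[
\E\Big\|\sum_{p\ne q}h(O^p,O^q)\Big\|\le C\,\E\Big\|\sum_{p\ne q}h(O^p,\tilde O^q)\Big\|.
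\]
\end{theorem}

The last result is the generic chaining bound for Bernstein-type increments, combined with the majorizing measure theorem; see \citet[Theorems~1.2.7 and~2.1.1]{Talagrand2005}.

\begin{theorem}[Generic chaining]\label{th:chaining}
Let $\mathcal H$ be a countable class of bounded measurable functions that contains zero. Let $N_\infty(u)$ be its covering number at radius $u$ in the uniform norm. Then
\[
\E\sup_{h\in\mathcal H}\Big|\frac1{\sqrt n}\sum_{p=1}^n\varepsilon_ph(O^p)\Big|
\le C\,\E\sup_{h\in\mathcal H}\iso(h)+\frac C{\sqrt n}\int_0^\infty\log N_\infty(u)\,\dd u.
\]
\end{theorem}

\end{document}
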